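\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\mC}{\mathbb C}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Noise collectors with minimal coherence\\ and minimal noise amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A noise collector is a matrix $\Cc$ appended to an $N\times K$ imaging matrix $\Ac$ to stabilize $\ell_1$-minimization. It must keep the coherence $\mu$ small. It must also reduce the noise amplification $\gamma$, the largest $\ell_1$-norm needed to represent a unit data vector. The greedy and Gaussian constructions give nothing better than $\gamma=O(1/\mu)$, and we ask whether this trade-off is real. We show that for every redundancy $k$ up to $N^{c/\ln\ln N}$ there are frames with $\mu\le2/\sqrt N$ and $\gamma\le C\sqrt{N/\ln k}$. Each bound is optimal up to a constant, even if the other is dropped. When $N$ is a power of four, the frames are unions of mutually unbiased bases. We obtain collectors with bounds of the same order for far-field array imaging on arbitrarily fine grids. For sparsity $M\asymp\sqrt N$, the smallest amplification compatible with the decoherence bound $1/(3M)$ is then $M(\ln M)^{-1/2+o(1)}$.
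\end{abstract}

\section{Introduction}

A sparse scene observed with a few linear measurements is described by a system
\[
\Ac\rho=b,
\]
where $\Ac\in\mC^{N\times K}$ has unit columns and $\rho$ has $M$ non-zero entries. If the mutual coherence of $\Ac$ is below $1/(2M)$, then $\rho$ is the solution of minimal $\ell_1$-norm \cite{DE}. With noisy data a second quantity matters. It is the smallest $\gamma$ such that every $b$ has a representation of $\ell_1$-norm at most $\gamma\|b\|_2$. In compressive sensing a bound on $\gamma$ is called a quotient property \cite{Woj}.

Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} reduce $\gamma$ by passing to $[\Ac\,|\,\Cc]$, where the noise collector $\Cc$ has $\Sigma$ unit columns with
\begin{equation}\label{deco}
|\ip{a_i}{c_j}|<\frac1{3M}\ \ \text{for all }i,j,\qquad
|\ip{c_i}{c_j}|<\frac1{3M}\ \ \text{for }i\ne j.
\end{equation}
They add columns until no more can be added, and obtain $\gamma\le18M^2$. By duality the same collector has $\gamma\le3M$. Temlyakov \cite{T1,T2} had used this maximality argument to produce dictionaries with coherence at most $\mu$ and $\gamma\le1/\mu$. It suggests a trade-off, in which stricter decoherence must be paid for with proportionally larger amplification. Can a collector satisfy (\ref{deco}) and have $\gamma$ much smaller than $M$?

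The two quantities are well understood separately. Any $kN$ unit vectors in $\mC^N$, $k\ge2$, satisfy
\begin{equation}\label{two}
\mu\ge\frac1{\sqrt{2N}},\qquad \gamma\ge c\sqrt{\frac N{\ln k}}.
\end{equation}
The first bound is due to Welch \cite{Welch}, and algebraic constructions attain its order. The second is due to Carl and Pajor \cite{CP} and Gluskin \cite{Glu}. Gaussian matrices attain its order \cite{Glu,Woj}; see \cite{GKKMR} for much more general random matrices. Their coherence, however, is at least of order $\sqrt{\ln N/N}$. The later work on the noise collector \cite{NC} starts from a decoherence bound of order $1/\sqrt N$, and then accepts this logarithmic loss in order to use random columns. Similarly, \cite[Section~2]{T2} gives one dictionary of polynomial size with $\mu=O(1/\sqrt N)$ and $\gamma=O(\sqrt N)$, and another with $\gamma=O(\sqrt{N/\ln N})$ and no bound on $\mu$. We know of no earlier family of frames of redundancy at least two for which $\gamma\mu\to0$.

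Our main result, Proposition~\ref{main}, says that a single frame attains the order of both bounds in (\ref{two}), for all $k$ up to $N^{c/\ln\ln N}$. In this range there is no trade-off. The product $\gamma\mu$ can be made $O(\sqrt{\ln\ln N/\ln N})$, and by Proposition~\ref{lower} only the iterated logarithm could be improved. Proposition~\ref{imaging} carries the result over to far-field imaging matrices, whose own columns may be almost parallel.

The frames come from a vector-valued variant of the Wocjan--Beth construction \cite{WB}, which places orthonormal bases on the lines of a finite plane. A single application is not enough, however it is randomized: a vector supported on a conic meets every line in at most two points. We show that $O(\ln\ln k)$ nested applications, suitably randomized, leave no such exceptional vectors.

Section~\ref{sec:array} describes the imaging model. Section~\ref{sec:l1} states the results for abstract frames, and Section~\ref{sec:imaging} applies them to imaging. Section~\ref{sec:disc} discusses what remains open. The main proof is in Appendix~\ref{app}.

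\section{Far-field array imaging}\label{sec:array}

Consider $N$ receivers on a line, half a wavelength apart. Up to a complex amplitude, a distant source at bearing $\vartheta$ produces the data
\[
g(t)=N^{-1/2}\big(1,e^{it},\dots,e^{i(N-1)t}\big)^{\intercal},\qquad t=\pi\sin\vartheta .
\]
A uniform grid of $K\ge N$ pixels over the field of view gives the matrix $\Ac_K$ with columns $a_j=g(2\pi j/K)$, $1\le j\le K$. The choice $K=N$ is the Rayleigh resolution. For $K\gg N$ neighboring columns are nearly collinear.

We need two properties of these matrices:
\begin{equation}\label{tight}
\Ac_K\Ac_K^*=\frac KN\,I,\qquad \|\Ac_K^*z\|_\infty\le5\,\|\Ac_{2N}^*z\|_\infty .
\end{equation}
The first is orthogonality of characters. For the second, the function $e^{i(N-1)t/2}g(t)^*z$ has frequencies in $[-N/2,N/2]$. By Bernstein's inequality, its maximum modulus on a grid of step $\pi/N$ is at least $1-\pi/4$ times its supremum.

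\section{$\ell_1$ minimization with a noise collector}\label{sec:l1}

We write $\|\cdot\|$ for the $\ell_2$-norm. The letters $c,C$ denote positive absolute constants that may change from line to line. For a matrix $\Dc$ with unit columns $d_j\in\mC^N$, let
\[
\mu(\Dc)=\max_{i\ne j}|\ip{d_i}{d_j}|,\qquad
\gamma(\Dc)=\sup_{\|b\|=1}\ \inf\{\|x\|_1:\Dc x=b\}.
\]
Thus $1/\gamma$ is the radius of the largest centered ball in the absolutely convex hull of the columns. Comparing support functions gives
\begin{equation}\label{dual}
\frac1{\gamma(\Dc)}=\min_{\|z\|=1}\|\Dc^*z\|_\infty .
\end{equation}

We recall the standard reason why $\gamma$ measures stability \cite{Woj}. Suppose that $\mu(\Dc)\le1/(3M)$, that $x$ is $M$-sparse, and that $x_\delta$ is a minimal $\ell_1$-norm solution for the data $\Dc x+e$, with $\|e\|\le\delta$. Write $e=\Dc\xi$ with $\|\xi\|_1\le\gamma\delta$. The vector $h=x_\delta-\xi-x$ lies in the kernel of $\Dc$, so $|h_i|\le\|h\|_1/(3M)$ for all $i$. Therefore
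\[
\|x\|_1+\tfrac13\|h\|_1\le\|x+h\|_1\le\|x\|_1+2\gamma\delta ,
\]
and $\|x_\delta-x\|_1\le7\gamma\delta$. For $x=0$ the worst error is exactly $\gamma\delta$.

By (\ref{dual}), we want columns that are far less correlated with each other than every vector is with one of them. A large incoherent frame need not have this property. For prime $N\ge5$, the standard basis and the $N^2$ quadratic chirps have coherence $1/\sqrt N$. By Weil's bound, a normalized cubic chirp has correlation at most $2/\sqrt N$ with all of them. So $\gamma\ge\sqrt N/2$, which is hardly better than for one orthonormal basis.

\subsection{Main results}

\begin{definition}
Orthonormal bases of $\mC^N$ are mutually unbiased if $|\ip v{v'}|=1/\sqrt N$ whenever $v$ and $v'$ belong to different bases.
\end{definition}

By Parseval's identity, it is enough that these moduli be at most $1/\sqrt N$.

\begin{proposition}\label{main}
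There are absolute constants $c,k_0,N_0>0$ with the following property. Let $N\ge N_0$ and $k_0\le k\le N^{c/\ln\ln N}$ be integers. Then there is a real matrix $\Bc$, with $N$ rows and at most $kN$ unit columns, such that
\[
\mu([I\,|\,\Bc])\le\frac2{\sqrt N},
\]
and every unit vector $z\in\mC^N$ satisfies
\begin{equation}\label{alt}
\|\Bc^*z\|_\infty\ge c\sqrt{\frac{\ln k}N}\qquad\text{or}\qquad
\|z\|_\infty\ge\frac{(\ln k)^2}{\sqrt N}.
\end{equation}
In particular, $\gamma([I\,|\,\Bc])\le C\sqrt{N/\ln k}$. If $N$ is a power of four, $[I\,|\,\Bc]$ can be chosen to be a union of at most $k$ mutually unbiased bases.
\end{proposition}

The proof is in Appendix~\ref{app}. For $2\le k<k_0$ the bound on $\gamma$ already holds for one basis. The second alternative in (\ref{alt}) is stronger than that bound requires. We use the margin in Section~\ref{sec:imaging} to replace $I$ by an imaging matrix.

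When $N$ is a power of four, the result has two consequences outside imaging. Mutually unbiased bases are called strongly unextendible if no vector is exactly unbiased to all of them. Jedwab and Yen \cite{JY} proved this for a family of $N/2+1$ real bases. Proposition~\ref{main} gives a robust form of the property. For any fixed $\Lambda$, a number of bases independent of $N$ excludes even the unit vectors whose correlations are all below $\Lambda/\sqrt N$.

Next, $\sqrt N\,\Bc^*$ is a $\pm1$ matrix whose distinct rows have inner products $0$ or $\pm\sqrt N$. By (\ref{alt}), every sign vector has inner product at least $c\sqrt{N\ln k}$ in modulus with some row. So Spencer's discrepancy bound $O(\sqrt{N\ln k})$ for $kN$ rows \cite{Spe} remains sharp for rows as close to orthogonal as those of a Kerdock code.

The matching lower bounds combine known results: (\ref{low1}) is the bound of \cite{CP,Glu}, and the estimate of $n$ in (\ref{low2}) is a form of the bounds in \cite{Welch,Alon}. We include the short proofs.

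\begin{proposition}\label{lower}
Let $\Dc$ have $n$ unit columns in $\mC^N$. If $n\ge N$, then
\begin{equation}\label{low1}
\gamma(\Dc)\ge\sqrt{\frac N{8\ln(8n/N)}}.
\end{equation}
If $1\le M\le\sqrt N$ and $\mu(\Dc)\le1/(3M)$, then
\begin{equation}\label{low2}
\ln n\le\frac{6N}{M^2}\ln(3M),\qquad \gamma(\Dc)\ge\frac M{8\sqrt{\ln(3M)}}.
\end{equation}
\end{proposition}

\begin{proof}
Let $G$ be a standard Gaussian vector in $\mR^{2N}=\mC^N$, and let $t^2=2\ln(8n/N)$. By \v Sid\'ak's inequality \cite{Sid}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence the real and imaginary parts of all the $\ip{d_j}G$ lie in $[-t,t]$ with probability at least $(1-e^{-t^2/2})^{2n}\ge e^{-N/2}$. The Chernoff bound gives
\[
\mathbb P(\|G\|^2\le N/2)\le(e^{3/4}/4)^N<e^{-N/2}.
\]
So some $G\neq0$ has $\|\Dc^*G\|_\infty\le2t\|G\|/\sqrt N$, and (\ref{dual}) gives (\ref{low1}).

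Let $m=\lceil2N/M^2\rceil\le3N/M^2$ and $Q=\binom{N+m-1}m$. Welch's inequality $\sum_{i,j}|\ip{d_i}{d_j}|^{2m}\ge n^2/Q$ gives $n\le Q+nQ(3M)^{-2m}$. Moreover,
\[
Q(3M)^{-2m}\le\Big(\frac{e(N/m+1)}{9M^2}\Big)^m\le(e/6)^m\le\frac12 .
\]
Thus $n\le2Q\le(3M)^{2m}$, which is the first part of (\ref{low2}). It gives $\ln(8n/N)\le8NM^{-2}\ln(3M)$. The second part follows from (\ref{low1}), since $\gamma=\infty$ when $n<N$.
\end{proof}

\section{Imaging consequences of Propositions \ref{main} and \ref{lower}}\label{sec:imaging}

Let $\gamma_M(\Ac)$ be the infimum of $\gamma([\Ac\,|\,\Cc])$ over all collectors, of any size, that satisfy (\ref{deco}). The greedy collector of \cite{MNPT} and (\ref{dual}) give $\gamma_M(\Ac)\le3M$.

\begin{proposition}\label{imaging}
Let $\Ac$ have orthonormal columns, or let $\Ac=\Ac_K$ with any $K\ge N$. Let $N$ and $k$ be as in Proposition~\ref{main}, with adjusted absolute constants. Then there is a collector with $\Sigma\le(k+1)N$ such that
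\begin{equation}\label{coll}
\max_{i,j}|\ip{a_i}{c_j}|\le\frac C{\sqrt N},\qquad
\mu(\Cc)\le\frac C{\sqrt N},\qquad
\gamma([\Ac\,|\,\Cc])\le C\sqrt{\frac N{\ln k}} .
\end{equation}
Every collector of this size has $\gamma([\Ac\,|\,\Cc])\ge c\sqrt{N/\ln k}$. Moreover, for $1\le M\le c\sqrt N$,
\begin{equation}\label{best}
\frac{cM}{\sqrt{\ln(3M)}}\le\gamma_M(\Ac)\le C\sqrt{\frac{N\ln\ln N}{\ln N}} .
\end{equation}
\end{proposition}

\begin{proof}
If $\Ac$ has orthonormal columns, complete it to a unitary matrix $\mathcal U=[\Ac\,|\,\Ac']$. Then $\Cc=[\Ac'\,|\,\mathcal U\Bc]$ satisfies (\ref{coll}).

For $\Ac_K$ we need an orthonormal basis in which every $g(t)$ has bounded $\ell_1$-norm. The Fourier basis loses a factor $\ln N$, because the aperture has sharp edges. We use instead a discrete local cosine basis, due to Malvar and to Coifman and Meyer, with shorter windows near the edges.

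Choose $h$ with $4\cdot2^h\le N<8\cdot2^h$. Cut $[-\frac12,N-\frac12]$ into intervals of lengths
\[
1,\ 2,\ \dots,\ 2^{h-1},\ N-2(2^h-1),\ 2^{h-1},\ \dots,\ 2,\ 1 .
\]
Adjacent lengths differ by a factor of at most $16$, the middle length is at least $N/2$, and $\sum_F|F|^{1/2}\le C\sqrt N$, the sum being over the intervals $F$. For each endpoint $x$, let $\eta_x$ be a quarter of the length of the shortest interval containing it. Fix a smooth $\beta\ge0$ that vanishes on $(-\infty,-1]$ and satisfies $\beta(x)^2+\beta(-x)^2=1$. For $F=[x,x']$ and $0\le m<|F|$, put $\omega_{F,m}=\pi(m+\frac12)/|F|$ and
\[
\phi_{F,m}(n)=\sqrt{\frac2{|F|}}\,
\beta\Big(\frac{n-x}{\eta_x}\Big)\beta\Big(\frac{x'-n}{\eta_{x'}}\Big)
\cos\big(\omega_{F,m}(n-x)\big),\qquad n\in\mathbb Z .
\]
These $N$ sequences are orthonormal \cite[Section~8.4]{Mal}. They vanish outside $\{0,\dots,N-1\}$, so they form a basis of $\mC^N$.

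The window of $F$ has support of length at most $2|F|$ and second derivative at most $C|F|^{-2}$. Two summations by parts give
\[
|\ip{g(t)}{\phi_{F,m}}|\le C\sqrt{\frac{|F|}N}\sum_\pm
\big(1+|F|\operatorname{dist}(t\pm\omega_{F,m},2\pi\mathbb Z)\big)^{-2}.
\]
Summing over $m$, or over the pixels, we obtain
\begin{equation}\label{sums}
\sum_m|\ip{g(t)}{\phi_{F,m}}|\le C\sqrt{\frac{|F|}N},\qquad
\frac NK\sum_j|\ip{a_j}{\phi_{F,m}}|\le C\sqrt{\frac N{|F|}} .
\end{equation}

Call $F$ long if $|F|\ge N/\ln k$, and short otherwise. Let $V$ be the span of the $\phi_{F,m}$ with $F$ long. Then $\dim V\ge N/2$ and $\dim V^\perp\le4N/\ln k$. The collector has two parts. The first is the matrix $\Bc$ of Proposition~\ref{main} in the space $V$, with these $\phi_{F,m}$ as the standard basis. The second is an orthonormal basis of $V^\perp$, obtained by applying the unitary discrete Fourier transform to the index $m$ of $\phi_{F,m}$, for each short $F$.

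Clearly $\Sigma\le kN$ and $\mu(\Cc)\le C/\sqrt N$. A column of the first part has coordinates at most $C/\sqrt N$. A column of the second part has coordinates of modulus $|F|^{-1/2}$ on a single $F$. In both cases the first estimate in (\ref{sums}) bounds its correlation with every $g(t)$ by $C/\sqrt N$.

Let $\|z\|=1$. If its projection on $V^\perp$ has norm at least $1/2$, then some column of the second part has correlation at least $\frac14\sqrt{\ln k/N}$ with $z$. Otherwise we apply (\ref{alt}) to its normalized projection on $V$. Either a column of the first part has correlation at least $c\sqrt{\ln k/N}$ with $z$, or for some long $F$ and some $m$,
\[
\frac{(\ln k)^2}{2\sqrt N}\le|\ip{\phi_{F,m}}z|\le C\sqrt{\ln k}\,\|\Ac_K^*z\|_\infty .
\]
The last inequality follows from (\ref{tight}) and the second estimate in (\ref{sums}). By (\ref{dual}), this proves (\ref{coll}).

For the lower bounds, (\ref{tight}) lets us replace $\Ac_K$ by $\Ac_{2N}$ at the cost of a factor $5$. For both kinds of $\Ac$ and every collector, (\ref{low1}) then gives
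\[
\gamma([\Ac\,|\,\Cc])\ge c\sqrt{N/\ln(16+8\Sigma/N)} .
\]
We insert $\Sigma\le(k+1)N$, or the bound (\ref{low2}) on the number of columns of $\Cc$. The upper bound in (\ref{best}) is (\ref{coll}) with the largest allowed $k$.
\end{proof}

When $M$ is a small fixed multiple of $\sqrt N$, the estimate (\ref{best}) reads
\[
\frac M{\sqrt{\ln M}}\ \lesssim\ \gamma_M(\Ac)\ \lesssim\ M\sqrt{\frac{\ln\ln M}{\ln M}} .
\]
The collector that gives the upper bound has $N^{1+o(1)}$ columns. It does not depend on $K$, so the grid can be refined at no cost in (\ref{coll}).

\section{Discussion}\label{sec:disc}

Up to redundancy $N^{c/\ln\ln N}$, the two demands on a noise collector do not compete. A frame can have the coherence of mutually unbiased bases and, up to a constant, the noise amplification of a Gaussian matrix. The result is asymptotic. Our constants are very large, and we make no claim about performance at practical sizes.

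Three questions remain. The first is whether Proposition~\ref{main} holds up to $k=N^c$. This would remove the factor $\sqrt{\ln\ln M}$ above, which comes from the $O(\ln\ln k)$ levels of the construction. The second is which other imaging matrices admit collectors satisfying (\ref{coll}). The third concerns smaller sparsity, since (\ref{best}) gives $\gamma_M=o(M)$ only when $M\gg\sqrt{N\ln\ln N/\ln N}$. By (\ref{low1}), a frame with $\gamma\le M/\Lambda$ has $\ln(8n/N)\ge\Lambda^2N/(8M^2)$. For large fixed $M$ and $N\to\infty$, a large gain $\Lambda$ would therefore require spherical codes whose rate exceeds the Gilbert--Varshamov rate by a factor of order $\Lambda^2$.

\appendix
\section{Proof of Proposition \ref{main}}\label{app}

Let $q=2^s$ be larger than an absolute constant. All comparisons between powers of $q$, $\ln q$ and $\ln\ln q$ use this assumption. Set
\[
T=q^{1/400},\qquad H=(\ln q)^3 .
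\]
Let $\Omega$ be the set of the $q+1$ directions of the affine plane $\mathbb F_q^2$. We write $L\parallel\alpha$ if the line $L$ has direction $\alpha$. The $q$ lines of each direction partition the plane.

A \emph{system} in $\mR^r$ is a family $(B_\alpha)_{\alpha\in\Omega}$ of orthonormal bases. The \emph{coefficients} of $z\in\mR^r$ in $B_\alpha$ are the numbers $\sqrt r\,\ip vz$, $v\in B_\alpha$. Their mean square is $\|z\|^2$. Call $z$ \emph{tame} if all its coefficients, in all the bases, have modulus at most $H$. A tame vector has $\|z\|\le H\le T$.

Let $\chi(x)=\cosh x$ for $|x|\le\ln T$, and $\chi(x)=\infty$ otherwise. Let $\Phi_\alpha(z)$ be the mean of $\chi$ over the coefficients of $z$ in $B_\alpha$. If $\Phi_\alpha(z)>T$, one of these coefficients exceeds $\ln T$ in modulus. Our aim is to show that $\Phi_\alpha(z)\ge e^{c\|z\|^2}$ for most $\alpha$, whenever $z$ is tame and $\|z\|^2$ is of order $\ln q$. Convexity of $\cosh\sqrt u$ and the power series of $\cosh$ give
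\begin{equation}\label{basic}
\Phi_\alpha(z)\ge\cosh\|z\|,\qquad
\Phi_\alpha(tz)-1\ge t^2(\Phi_\alpha(z)-1)\quad(t\ge1).
\end{equation}

\subsection*{The lift}

From a system in $\mR^r$ we build one in $\mR^R=\bigoplus_{p\in\mathbb F_q^2}\mR^r$, where $R=q^2r$. For each point $p$ choose a permutation $\pi_p$ of $\Omega$, called a \emph{labeling}. On a line $L\parallel\alpha$ we start with $q$ lists of vectors: for each $p\in L$, the copy of $B_{\pi_p(\alpha)}$ in the summand $p$. A \emph{merge} replaces two lists $(v_i)$ and $(v'_i)$ of length $n$ by the list
\[
\frac{v_i\pm v'_{\sigma(i)}}{\sqrt2},\qquad 1\le i\le n,
\]
of length $2n$. Here $\sigma$ is a permutation, called a \emph{matching}. In one round we pair up the lists on each line and merge each pair, with its own matching. After $s$ rounds each line carries one list, which is an orthonormal basis of $\bigoplus_{p\in L}\mR^r$. The new basis with index $\alpha$ is the union of these lists over $L\parallel\alpha$.

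For $z\in\mR^R$, let $z_p\in\mR^r$ be $\sqrt q$ times its component at $p$. Put
\[
u=\|z\|^2,\qquad u_p=\|z_p\|^2,\qquad \Phi_{p,\alpha}=\Phi_{\pi_p(\alpha)}(z_p),
\]
so that $\sum_pu_p=qu$. Define the coefficients of $z$ in a list of length $n$ to be $\sqrt{qn}\,\ip{v_i}z$. For the initial lists these are the coefficients of the $z_p$ in the old system. For the final lists they are the coefficients of $z$ in the new system. If $\Phi_L$ is the mean of $\chi$ over the coefficients in the final list of $L$, then
\begin{equation}\label{avg}
\Phi_\alpha(z)=\frac1q\sum_{L\parallel\alpha}\Phi_L .
\end{equation}

A merge turns coefficients $(x_i)$ and $(y_i)$ into $x_i\pm y_{\sigma(i)}$. So it adds the mean squares and does not decrease the largest modulus. Let $f(x)=\cosh(\min(|x|,\ln T))-1$, and for each merge put
\[
\bar f_x=\frac1n\sum_if(x_i),\qquad \bar f_y=\frac1n\sum_if(y_i),\qquad
\Gamma=\frac1n\sum_if(x_i)f(y_{\sigma(i)}).
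\]
If $\Phi_L<\infty$, all the coefficients in all the lists on $L$ have modulus at most $\ln T$. Since $\cosh(x+y)+\cosh(x-y)=2\cosh x\cosh y$, the mean of $\chi$ after the merge is then
\begin{equation}\label{merge}
1+\bar f_x+\bar f_y+\Gamma .
\end{equation}

\begin{lemma}\label{lift}
The following hold for any labelings and matchings.
\begin{enumerate}
\item[(a)] If the union of the old bases has coherence at most $\kappa/\sqrt r$, then the union of the new bases has coherence at most $\kappa/\sqrt R$.
\item[(b)] If $z$ is tame, then every $z_p$ is tame, and $\sum_{p\in L}u_p\le H^2$ for every line $L$.
\item[(c)] $\Phi_\alpha(z)-1\ge q^{-1}\sum_p(\Phi_{p,\alpha}-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A new vector on $L\parallel\alpha$ has the form $q^{-1/2}\sum_{p\in L}\pm v_p$, with $v_p$ in the copy of $B_{\pi_p(\alpha)}$ at $p$. Two lines of different directions share exactly one point, and they use different old bases there. Since $q\sqrt r=\sqrt R$, this proves (a). Part (b) follows from the effect of a merge on the largest modulus and on the mean square. Since $\Gamma\ge0$, formula (\ref{merge}) gives $\Phi_L-1\ge\sum_{p\in L}(\Phi_{p,\alpha}-1)$. This also holds if $\Phi_L=\infty$, and (c) follows from (\ref{avg}).
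\end{proof}

\subsection*{Choice of the matchings}

The next lemma says that the coefficients on a line add like independent random variables, for all $z$ at once. Its proof uses two known inequalities. The first is the dual Sudakov inequality \cite{PTJ}. For any norm $\|\cdot\|_*$ on $\mR^R$, the Euclidean ball of radius $T$ contains a $\delta$-net for that norm whose cardinality has logarithm at most $C(T\,\mE\|G\|_*/\delta)^2$, where $G$ is standard Gaussian. The second is the permanent inequality of Carlen, Lieb and Loss \cite{CLL}. For non-negative numbers $h_{il}$ and a uniformly random permutation $\sigma$,
\begin{equation}\label{perm}
\mE\prod_{i=1}^nh_{i\sigma(i)}\le\prod_{i=1}^n\Big(\frac1n\sum_{l=1}^nh_{il}^2\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{match}
Let $r\ge q^2$ and fix the labelings. The matchings can be chosen so that for every $z$ with $\|z\|\le T$ there are numbers $D_L\ge0$ with
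\[
\Phi_L\ge e^{-D_L}\prod_{p\in L}\Phi_{p,\alpha}\quad(L\parallel\alpha),\qquad
\sum_{\text{all lines }L}D_L\le q^{1.9}.
\]
\end{lemma}

\begin{proof}
Give each merge the defect $\Delta=(\bar f_x\bar f_y-\Gamma)_+$, and let $D_L$ be the sum of the defects on $L$. The quantity (\ref{merge}) is at least one, so
\[
(1+\bar f_x)(1+\bar f_y)\le e^\Delta(1+\bar f_x+\bar f_y+\Gamma).
\]
Applying this to every merge on $L$ proves the first inequality when $\Phi_L<\infty$. Otherwise that inequality is trivial.

Let $\varepsilon=q^{-1/9}$. Fix one round, whose input lists are already chosen and have length $n\ge r$. Let $D(z)$ be the sum of the defects in this round, over all lines. We show that for some matchings
\begin{equation}\label{round}
D(z)\le9\varepsilon T^4q^2\qquad\text{whenever }\|z\|\le T .
\end{equation}
This suffices, because $9s\varepsilon T^4q^2\le q^{1.9}$.

Let $X(z)$ be the vector of all the input coefficients of the round. The input lists of each direction form an orthonormal basis of $\mR^R$. So $X(z)$ has $(q+1)R\le2q^3n$ entries, and
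\begin{equation}\label{energy}
\|X(z)\|^2=(q+1)qn\|z\|^2\le2T^2q^2n .
\end{equation}
The function $f$ is $T$-Lipschitz and satisfies $0\le f(x)\le T\min(1,x^2)$.

\emph{A net.} The entries of $X(G)$ are centered Gaussian variables of variance $qn$. Hence $\mE\|X(G)\|_4\le(6q^3n)^{1/4}\sqrt{qn}$. By the dual Sudakov inequality, the ball contains a set $\mathcal N$ with
\[
\ln|\mathcal N|\le CT^2\varepsilon^{-2}q^{3/2}n=CT^2q^{31/18}n,
\]
such that each $z$ in the ball has some $z'\in\mathcal N$ with $\|X(z)-X(z')\|_4\le\varepsilon(q^2n)^{1/4}$.

By (\ref{energy}), both $\|f(X(z))\|_{4/3}$ and $\|f(X(z'))\|_{4/3}$ are at most $2T^{5/2}(q^2n)^{3/4}$. We also have
\[
|f(x)f(y)-f(x')f(y')|\le T|x-x'|f(y)+T|y-y'|f(x').
\]
H\"older's inequality now bounds the sum of $|\Gamma(z)-\Gamma(z')|$ over the merges of the round by $4\varepsilon T^{7/2}q^2$, for any matchings. The same bound holds for $\bar f_x\bar f_y$, which is the average of $\Gamma$ over $\sigma$. Therefore
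\begin{equation}\label{net}
|D(z)-D(z')|\le8\varepsilon T^4q^2 .
\end{equation}

\emph{A fixed vector.} Choose the matchings of the round uniformly and independently. For one merge, the numbers $f(x_i)f(y_l)$ lie in $[0,T^2]$. For $\tau>0$, apply (\ref{perm}) with $h_{il}=e^{-\tau f(x_i)f(y_l)}$, and use $e^{-t}\le1-t+t^2/2$ for $t\ge0$. This gives
\[
\mE\,e^{\tau n(\bar f_x\bar f_y-\Gamma)}\le e^{\tau^2T^2n\bar f_x\bar f_y},
\qquad\text{so}\qquad
\mE\,e^{\tau n\Delta}\le2e^{\tau^2T^2n\bar f_x\bar f_y}.
\]
The round has at most $q^3\le qn$ merges. The sum of $n\bar f_x\bar f_y$ over them is at most $T^2\|X(z)\|^2\le2T^4q^2n$. With $\tau=\varepsilon/(4T^2)$, Markov's inequality gives
\[
\mathbb P\big(D(z)\ge\varepsilon T^4q^2\big)
\le2^{qn}\exp\big((2\tau^2T^6-\tau\varepsilon T^4)q^2n\big)
=2^{qn}\exp\big(-T^2q^{32/18}n/8\big).
\]
This is less than $1/|\mathcal N|$. So for some matchings $D\le\varepsilon T^4q^2$ on all of $\mathcal N$, and (\ref{net}) gives (\ref{round}).
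\end{proof}

\subsection*{Choice of the labelings}

Every pair of points lies on a line, but the pairs from a given set may use only a few directions. The labelings correct this. Call $w:\mathbb F_q^2\to[0,\infty)$ \emph{spread} if $\|w\|_1\ge q/H$ and $\sum_{p\in L}w_p\le H^2$ for every line. Let
\[
P_\alpha(w)=\sum_{L\parallel\alpha}\ \sum_{p,p'\in L,\ p\ne p'}w_pw_{p'},
\]
where the pairs are ordered. Call a non-empty set $Y\subset\Omega$ \emph{balanced} if
\begin{equation}\label{bal}
\frac1{|Y|}\sum_{\alpha\in Y}P_\alpha(w)\ge\frac{\|w\|_1^2}{8q}
\qquad\text{for every spread }w .
\end{equation}

\begin{lemma}\label{label}
Let $y\in[q^{0.9},q]$ be an integer. The labelings can be chosen so that, for every $Y\subset\Omega$ of size $y$, the set $\pi_p(Y)$ is balanced for all but at most $q^{0.8}$ points $p$.
\end{lemma}

\begin{proof}
As in Maurey's empirical method, we replace a weight by a small sample from it. Let $t=\lceil q^{0.2}\rceil$. Call a $t$-tuple of points generic if the points are distinct and their $\binom t2$ pairs determine distinct directions.

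Let $Y$ be a uniformly random set of size $y$. The number of directions of a fixed generic tuple that lie in $Y$ is hypergeometric, with mean $\nu=\binom t2y/(q+1)\ge q^{0.3}/5$. By the Chernoff bound for sampling without replacement \cite{Hoe}, it is below $\nu/2$ with probability at most $e^{-\nu/8}$. There are at most $q^{2t}$ tuples. So with probability at least $1-\exp(-q^{1/4})$, every generic tuple has at least $\nu/2$ directions in $Y$.

Such a $Y$ is balanced. Given a spread $w$, sample $t$ points independently from $w/\|w\|_1$. Each line has probability at most $H^3/q$, which also bounds the probability that two given samples coincide. If two different pairs of samples determine the same direction, take a sample that belongs to the first pair only. It lies on a line determined by the other samples. Hence the tuple is generic with probability at least $1-t^4H^3/q\ge1/2$. The expected number of pairs with direction in $Y$ therefore satisfies
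\[
\binom t2\,\|w\|_1^{-2}\sum_{\alpha\in Y}P_\alpha(w)\ge\frac\nu4,
\]
and this implies (\ref{bal}).

Now choose the $\pi_p$ uniformly and independently, and let $m=\lceil q^{0.8}\rceil$. The probability that some $Y$ of size $y$ has $m$ unbalanced images $\pi_p(Y)$ is at most $2^{q+1}q^{2m}\exp(-mq^{1/4})<1$.
\end{proof}

\subsection*{Iteration}

Let $\theta_j=(j+8)^{-2}$ and $U_i=(3/2)^iU_0$. We take the absolute constant $U_0\ge16$ so large that
\begin{equation}\label{U0}
\exp\Big(\tfrac18\sqrt{U_0}\,(3/2)^i\Big)\ge1600\,U_i^2\,\theta_{2i+1}^{-3}
\qquad\text{for all }i\ge0 .
\end{equation}
Put
\[
c_0=\frac{\ln\cosh\sqrt{U_0}}{U_0},\qquad c_{j+1}=(1-3\theta_j)c_j,\qquad
m_j=q^{0.9}H^{7j}.
\]
Since $\sum_j3\theta_j<1/2$, we have $c_j\ge c_0/2\ge1/(4\sqrt{U_0})$ for all $j$. Let $U_*=4c_0^{-1}\ln T$, and let $J$ be the smallest even integer with $U_{J/2}\ge U_*$. Then $2\le J\le C\ln\ln q$. For $j\le J$ it follows that $\theta_j\ge1/H$ and $m_j\le q^{0.95}$.

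Take any system in dimension $r\ge q^2$ as level $0$, and lift it $J$ times. In the lift from level $j$ to level $j+1$, choose the labelings by Lemma~\ref{label} with $y=\lceil m_j\rceil$, and then the matchings by Lemma~\ref{match}. Call a vector $z$ at level $j$ \emph{regular} if
\[
\Phi_\alpha(z)\ge\exp(c_j\|z\|^2)\qquad\text{for all but at most $m_j$ directions }\alpha .
\]
The function $u^{-1}\ln\cosh\sqrt u$ is decreasing. So by (\ref{basic}), vectors with $\|z\|^2\le U_0$ are regular at every level.

\begin{lemma}\label{inherit}
Let $z$ be tame and irregular at level $j+1$. Let $S$ be the set of points $p$ for which $z_p$ is irregular at level $j$. Then $u>U_0$ and $\sum_{p\in S}u_p\ge\theta_jqu$.
\end{lemma}

\begin{proof}
We have just seen that $u>U_0$, so $c_ju\ge1$. Suppose that $\sum_{p\in S}u_p<\theta_jqu$. For $p\notin S$, the set $E_p=\{\alpha:\Phi_{p,\alpha}<e^{c_ju_p}\}$ has at most $m_j$ elements. By Markov's inequality and Lemma~\ref{match}, all but at most $(m_j+q^{0.9})/\theta_j\le m_{j+1}$ directions $\alpha$ satisfy both
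\[
\sum_{p\notin S:\ \alpha\in E_p}u_p\le\theta_jqu
\qquad\text{and}\qquad \sum_{L\parallel\alpha}D_L\le\theta_jq .
\]
For these directions, (\ref{avg}), concavity of the logarithm and $\Phi_{p,\alpha}\ge1$ give
\[
\ln\Phi_\alpha(z)\ge\frac1q\sum_p\ln\Phi_{p,\alpha}-\theta_j
\ge(1-2\theta_j)c_ju-\theta_j\ge c_{j+1}u .
\]
So $z$ is regular, a contradiction.
\end{proof}

\begin{lemma}\label{grow}
For $0\le2i\le J$, every tame vector at level $2i$ with $\|z\|^2\le U_i$ is regular.
\end{lemma}

\begin{proof}
This holds for $i=0$. Assume it for some $i$ with $2i+2\le J$, and write
\[
j=2i,\qquad U=U_i,\qquad \theta=\theta_{j+1},\qquad
\lambda=\frac{e^{c_jU}-1}U,\qquad W=\frac{\lambda^2\theta^2}{200}.
\]
We have $\lambda\ge e^{c_jU}/(2U)$, and (\ref{U0}) gives $e^{c_jU/2}\ge1600\,U^2\theta^{-3}$. Hence
\begin{equation}\label{gain}
\tfrac12\theta W\ge e^{3c_jU/2},
\end{equation}
and in particular $W\ge1$.

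\emph{The first lift.} Let $z$ be tame and irregular at level $j+1$. We claim that every balanced $Y$ with $|Y|\ge m_{j+1}$ satisfies
\begin{equation}\label{strong}
\frac1{|Y|}\sum_{\alpha\in Y}(\Phi_\alpha(z)-1)\ge W\|z\|^2 .
\end{equation}
Take $S$ from Lemma~\ref{inherit}, and let $w_p=u_p$ on $S$ and $w_p=0$ elsewhere. By Lemmas~\ref{lift}(b) and~\ref{inherit}, $w$ is spread and $\theta qu\le\|w\|_1\le qH^2$.

For $p\in S$, the vector $z_p$ is tame and irregular, so $u_p>U$. The shorter vector $\sqrt{U/u_p}\,z_p$ is tame, and it is regular by the induction hypothesis. By the second inequality in (\ref{basic}), there is a set $E_p$ of at most $m_j$ directions such that
\[
\Phi_{p,\alpha}\ge1+\lambda w_p\qquad\text{for }\alpha\notin E_p .
\]

Consider the ordered pairs of distinct points $p,p'\in S$, with weights $w_pw_{p'}$. Discard a pair if its line has $D_L>1$, or if its direction lies in $E_p\cup E_{p'}$. At most $q^{1.9}$ lines have $D_L>1$, so the total discarded weight is at most
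\[
q^{1.9}H^4+2m_jH^2\|w\|_1\le3m_jqH^4\le|Y|\,\frac{3q}{H^3}
\le|Y|\,\frac{\|w\|_1^2}{16q}.
\]
By (\ref{bal}), the remaining pairs with direction in $Y$ have total weight at least $|Y|\,\|w\|_1^2/(16q)$. Expanding the product in Lemma~\ref{match} shows that $\Phi_L$ is at least $\lambda^2/(2e)$ times the weight of the remaining pairs on $L$. By (\ref{avg}),
\[
\frac1{|Y|}\sum_{\alpha\in Y}\Phi_\alpha(z)\ge\frac{\lambda^2\|w\|_1^2}{32e\,q^2}\ge2Wu^2 .
\]
Since $W\ge1$ and $u\ge1$, this proves (\ref{strong}).

\emph{The second lift.} Now let $z$ be tame and irregular at level $j+2$. There is a set $Y$ of $\lceil m_{j+1}\rceil$ directions on which $\Phi_\alpha(z)<e^{c_{j+2}u}\le e^{c_ju}$. By Lemma~\ref{inherit}, the sum of $u_p$ over the irregular $z_p$ is at least $\theta q$. By Lemmas~\ref{lift}(b) and~\ref{label}, the points with $\pi_p(Y)$ unbalanced contribute at most $q^{0.8}H^2\le\theta q/2$ to this sum. Apply (\ref{strong}) to each of the other irregular $z_p$, with the set $\pi_p(Y)$. Lemma~\ref{lift}(c) and (\ref{gain}) give
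\[
e^{c_ju}>\frac1{|Y|}\sum_{\alpha\in Y}\Phi_\alpha(z)\ge\tfrac12\theta W\ge e^{3c_jU/2}.
\]
Thus $u>3U/2=U_{i+1}$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{main}]
Let $q$ be the power of two with $q<k\le2q$. If $c$ is small enough, the hypothesis on $k$ gives $q^{2J}\le N^{1/10}$.

Start from any system in dimension $r\ge q^2$, and consider level $J$, of dimension $N'=q^{2J}r$. Let $z\in\mR^{N'}$ have $\|z\|^2=U_*$. If $z$ is not tame, it has a coefficient of modulus larger than $H$. If it is tame, Lemma~\ref{grow} gives $\Phi_\alpha(z)\ge e^{c_0U_*/2}=T^2$ for all but $q^{0.95}$ directions. Then $z$ has a coefficient of modulus larger than $\ln T$ in at least two bases.

Rotate the system so that one basis is $I$, and let $\Bc$ consist of the other $q$ bases. We have shown that every real unit vector satisfies
\[
\|\Bc^*z\|_\infty\ge\frac{\ln T}{\sqrt{U_*N'}}\qquad\text{or}\qquad
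\|z\|_\infty\ge\frac H{\sqrt{U_*N'}} .
\]
For a complex unit vector we apply this to the larger of its real and imaginary parts, and lose a factor $\sqrt2$. Since $U_*$ and $\ln T$ are constant multiples of $\ln q$, this is (\ref{alt}) in dimension $N'$. It remains to choose level $0$.

If $N$ is a power of four, so is $r=N/q^{2J}$, and $r\ge q^2$. Then $\mR^r$ has $r/2+1\ge q+1$ mutually unbiased bases \cite{CS,CCKS}. We take $q+1$ of them. By Lemma~\ref{lift}(a), the bases at level $J$ are mutually unbiased as well.

For general $N$ we use Iwaniec's theorem \cite{Iwa} that any $Cq^2$ consecutive integers contain one with no prime factor up to $q$. Choose such an integer $n$ with $N\le N'=2nq^{2J}\le N+N^{1/4}$. For $a=0,\dots,q$, the vectors
\[
n^{-1/2}\big(e^{2\pi i(ax^2+bx)/n}\big)_{x\in\mathbb Z_n},\qquad b\in\mathbb Z_n,
\]
form an orthonormal basis of $\mC^n$. These bases are mutually unbiased by the evaluation of Gauss sums, because $2(a-a')$ is invertible modulo $n$ for $a\ne a'$. Replacing each vector $v$ by $v$ and $iv$ gives a system in $\mR^{2n}$ with coherence at most $\sqrt2/\sqrt{2n}$. By Lemma~\ref{lift}(a), level $J$ has coherence at most $\sqrt{2/N'}$.

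Finally, delete the last $N'-N$ rows of $\Bc$. The entries of $\Bc$ are at most $\sqrt{2/N}$ in modulus, so each entry of its Gram matrix changes by at most $2N^{-3/4}$. After normalizing the columns, $\mu([I\,|\,\Bc])\le2/\sqrt N$ for large $N$. The number of columns of $\Bc$ is $qN'\le kN$. Property (\ref{alt}) persists, because $z\in\mC^N$ can be extended by zeros and normalization only increases correlations. Replacing $N'$ by $N$ costs a factor of at most $\sqrt2$. This is absorbed by $c$ in the first alternative, and by $H/\sqrt{U_*}\ge c(\ln k)^{5/2}$ in the second.
\end{proof}

\end{document}
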